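# The Probabilistic μ-Calculus Is Highly Undecidable, Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantitative probabilistic μ-calculus of Huth and Kwiatkowska and of Morgan and McIver combines minimum, maximum and fixpoints with the expectation modality *probably*. All its operators are non-expansive, a property that has recently been linked to tractable reasoning in quantitative modal logics. We determine the complexity of this calculus for guarded formulas over countable Markov chains. Satisfiability is $\Sigma^1_1$-complete. With two-valued atoms, validity is $\Pi^1_1$-complete, and hardness holds with the widest possible gap: it is $\Sigma^1_1$-hard to distinguish formulas that take the value $1$ somewhere from formulas that take the value $0$ everywhere. With real-valued atoms, we obtain the gap $1$ versus $1/2$. For two-valued atoms, we also show that the suprema of formulas over all chains are exactly the reals in $[0,1]$ with a $\Sigma^1_1$ left cut. The zero-one gap extends to systems with nondeterminism, and the upper bounds extend to formulas with constant shifts.

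**Keywords:** Quantitative modal logics, probabilistic μ-calculus, satisfiability, analytical hierarchy

## 1 Introduction

In a quantitative modal logic, formulas take values in the unit interval. For probabilistic systems, the standard modality is *probably*, written $\mathbf E$, which returns the expected value of its argument in the next state. It is the modality of van Breugel and Worrell's characteristic logic for behavioural distance [6]. Together with minimum, maximum and fixpoints, it forms the *probabilistic μ-calculus*, introduced in 1997 by Huth and Kwiatkowska [16] and by Morgan and McIver [19].

Gebhart, Schröder and Wild [13, 14] propose *non-expansiveness* as a source of tractability for such logics. Their propositional base consists of minimum, maximum, negation and shifts by constants. Over this base, they obtain PSpace upper bounds for a range of modalities, including the probabilistic modality *generally* [21]. They name the probabilistic μ-calculus as a motivating example, but show that their method does not apply to *probably*.

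The probabilistic μ-calculus is a natural test of this proposal. Its operators are non-expansive, so it has no operator that compares a probability with a threshold. Even if exact satisfiability is undecidable, one might therefore hope to approximate the *degree* of a formula, that is, the supremum of its values over all models.

We show that no nontrivial approximation is possible, and we determine the exact complexity. Formulas are guarded throughout, and models are countable Markov chains.

1. With two-valued atoms, it is $\Sigma^1_1$-hard to distinguish formulas that attain the value $1$ from formulas that are identically $0$. With real-valued atoms, the same holds with "at most $1/2$" in place of "identically $0$". No shifts are needed (Theorem 5.6).
2. Satisfiability is in $\Sigma^1_1$, even with shifts, real-valued atoms and arbitrary fixpoint alternation (Theorem 6.3).
3. With two-valued atoms, the degrees of formulas are exactly the reals in $[0,1]$ with a $\Sigma^1_1$ left cut (Theorem 7.3).

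In particular, with two-valued atoms, validity and equivalence are $\Pi^1_1$-complete, so neither has a recursively enumerable axiomatization. If *probably* is replaced by *generally*, then degrees of shift-free formulas with two-valued atoms become computable (Remark 7.5).

The lower bound has to cope with models that cheat, possibly rarely and at random. We ask a model to present longer and longer computations of a counter machine. Rejection sampling, carried out inside the formula, selects computations with few errors. The resulting distributions have a limit that is concentrated on infinite computations with finitely many errors. A further block of alternating fixpoints then imposes a recurrence condition *on this limit*, although the infinite computations need not occur in the model. This last step takes the problem out of the arithmetical hierarchy.

Non-expansiveness is what drives the upper bound. It allows every fixpoint to be computed by a suitably accelerated iteration of length $\omega$.

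**Related Work.** Chodil and Kučera [9] prove that satisfiability of PCTL is $\Sigma^1_1$-hard. The Łukasiewicz μ-calculus contains PCTL [18], but this embedding uses threshold operators, which are not non-expansive. The two-valued μ-calculus with thresholds on next-step probabilities is decidable in exponential time [10, 15].

Emptiness of probabilistic Büchi automata with positive acceptance is undecidable [1], and more precisely $\Sigma^0_2$-complete [7]. Berthon et al. [2] transfer undecidability from probabilistic automata to alternating tree automata with almost-sure acceptance. Their emptiness problem is a close relative of satisfiability with value $1$, so undecidability alone is to be expected here. What is new, to our knowledge, is the analytical lower bound with its gap, the matching upper bound, and the description of the degrees.

We use three known ideas. Simulating a coin by a universal choice (Lemma 3.1) follows [2]; see also [8]. Comparing counters by rare coin events is due to Freivalds [12], and was used to check computations by Condon and Lipton [11]. Asymptotic conditions on sequences of numbers underlie the undecidability of MSO with the unbounding quantifier [5] and with the path-measure quantifier [4].

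**Organization.** Section 2 introduces the logic, and Section 3 shows how formulas simulate finite automata with private coins. We construct the reduction in Section 4 and complete its analysis in Section 5. Section 6 proves the upper bound. Section 7 contains the consequences and the characterization of degrees.

## 2 The Non-Expansive Probabilistic μ-Calculus

**Syntax.** Formulas are given by
$$\phi,\psi ::= 0\mid 1\mid p\mid\neg p\mid X\mid \phi\wedge\psi\mid\phi\vee\psi\mid\phi\ominus c\mid\phi\oplus c\mid\mathbf E\phi\mid\mu X.\phi\mid\nu X.\phi,$$
where $p$ is an atom, $X$ is a variable and $c\in[0,1]\cap\mathbb Q$. We require formulas to be *guarded*: between each occurrence of a bound variable and its binder there is a modality. A formula is *plain* if it contains no shifts $\ominus c$, $\oplus c$.

**Semantics.** A *model* $M$ consists of a countable set $S$ of states, a probability distribution $\xi(s)$ on $S$ for each $s\in S$, and a function $S\to[0,1]$ for each atom. It is *crisp* if atoms take only the values $0$ and $1$. Countability is no restriction for discrete distributions, since only countably many states are reachable from a given one.

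Under a valuation $\sigma$ of the variables, a formula denotes a function $[\![\phi]\!]_\sigma\colon S\to[0,1]$. We interpret $\wedge,\vee$ as minimum and maximum, $\neg p$ as $1-p$, and shifts as truncated subtraction and addition. Further,
$$(\mathbf Ef)(s)=\sum_{s'}\xi(s)(s')\,f(s'),$$
and $\mu,\nu$ denote least and greatest fixpoints in the pointwise order. We often identify a closed formula with its denotation. Dualizing all operators yields a formula $\neg\phi$ with value $1-\phi$.

**Reasoning problems.** As in [13], *satisfiability* asks whether finitely many closed formulas take values in given rational intervals at some state of some model. A closed formula is *valid* if it has value $1$ everywhere. Its *degree* is the supremum of its values. Each notion can also be restricted to crisp models, and the following lemma relates the two versions.

**Lemma 2.1.** *Let $M^\circ$ be the crisp model obtained from $M$ by making an atom true where its value exceeds $1/2$. Then every closed plain formula satisfies $[\![\phi]\!]^M\le(1+[\![\phi]\!]^{M^\circ})/2$.*

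*Proof.* We use induction on open formulas, assuming the same inequality for the valuations. Only fixpoints require an argument. If $f$ is the least fixpoint in $M^\circ$, then $(1+f)/2$ is a prefixed point in $M$. If $g$ is the greatest fixpoint in $M$, then $\max(0,2g-1)$ is a postfixed point in $M^\circ$. ∎

**Background.** A *tree* is a prefix-closed set of finite sequences of natural numbers. A set $B\subseteq\mathbb N$ is $\Sigma^1_1$ iff there is a primitive recursive family of trees $T_n$ such that $n\in B$ iff $T_n$ has an infinite branch. The $\Sigma^1_1$ relations are effectively closed under conjunction, disjunction, number quantifiers and existential quantifiers over reals [20].

From probability theory we use the convergence theorem for bounded submartingales, optional stopping for nonnegative supermartingales, and Lévy's zero-one law [22]. We also use Prokhorov's theorem: a tight sequence of subprobability measures on a Polish space has a weakly convergent subsequence. If $\rho_n\to\rho$ weakly, then $\rho(U)\le\liminf\rho_n(U)$ for open $U$, and $\rho_n(U)\to\rho(U)$ for clopen $U$ [3].

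## 3 Private Coins and Readers

The random choices of a model are public, in the sense that its later behaviour can depend on them. We need coins that the model cannot see. We therefore temporarily admit *averages* $\mathbf E(\phi_0,\dots,\phi_{m-1})$ as modalities, interpreted as $\frac1m\sum_i\mathbf E\phi_i$. By repeating arguments, we can give all averages in a formula the same arity.

**Lemma 3.1.** *From a closed plain formula $\phi$ with averages, one can compute a closed plain formula $\phi^*$ without averages such that:*

1. *$\phi^*\le\phi$ in every crisp model;*
2. *every value that $\phi$ takes in a crisp model is taken by $\phi^*$ in some crisp model.*

*Proof.* Choose mutually exclusive and jointly exhaustive Boolean combinations $e_j$, $j\in\mathbb Z_m$, of fresh atoms. Replace each average by
$$\bigwedge_{i\in\mathbb Z_m}\mathbf E\bigvee_{j\in\mathbb Z_m}(e_j\wedge\phi_{i+j}).$$
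In a crisp model, the mean of the $m$ conjuncts is the original average. Their minimum is no larger, so (1) follows by monotonicity.

For (2), pass to the state set $S\times\mathbb Z_m$. Each transition draws the second component uniformly and independently, and $e_j$ holds where this component is $j$. On functions that ignore the second component, every conjunct equals the average. Hence $\phi^*(s,j)=\phi(s)$, by induction on formulas and on the approximants of fixpoints. ∎

Fix a finite alphabet $\Sigma$, and represent its letters by mutually exclusive and jointly exhaustive Boolean combinations of atoms. Every state of a crisp model then carries one letter.

**Definition 3.2.** A *reader* is a finite automaton that follows a random path through a crisp model. In each step, it sees the current letter and may offer finitely many choices to two players, Min and Max. It then either *exits* with one of finitely many formulas, or tosses a bounded number of fair coins and moves to the next state of the path. The *payoff* is the value of the exit formula at the current state, and is $0$ if the reader never exits.

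Formally, a reader is a system of equations
$$X_q=\bigvee_{a\in\Sigma}(a\wedge\beta_{q,a}),$$
one for each control state $q$. Each $\beta_{q,a}$ is built by $\wedge$ (Min) and $\vee$ (Max) from exit formulas and averages of variables $X_{q'}$. The *value* of the reader is the initial component of the least solution. Eliminating the variables one at a time expresses this value by nested least fixpoints. Our readers will have no exit other than $0$ in their first step, so variables in exit formulas occur guarded.

By monotone convergence, the least solution is the limit of the finite iterates from $0$. By backward induction, the $n$-th iterate is the value of the game cut off after $n$ steps. This gives two principles, in which strategies may depend on the whole history.

- If a strategy of Min keeps the expected payoff at most $c$ against every strategy of Max, then the value is at most $c$.
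- The symmetric statement holds for Max, provided that the exit time is almost surely finite and its distribution does not depend on the players' choices.

## 4 Testing Counter Machines

**Machines.** A *machine* has a finite set $L$ of locations and $k\ge2$ counters. Each location $\ell$ has an update $\Delta(\ell)\in\{-1,0,1\}^k$ and, for each $I\subseteq\{1,\dots,k\}$, a set $\mathrm{succ}(\ell,I)\subseteq L$. A *run* is an infinite sequence of configurations $(\ell_j,c_j)\in L\times\mathbb N^k$ such that
$$\ell_{j+1}\in\mathrm{succ}\bigl(\ell_j,\{i\mid c_j(i)=0\}\bigr)\tag{1}$$
and $c_{j+1}=c_j+\Delta(\ell_j)$. A run may start in any configuration.

Counter 1 is the *clock*, and is incremented in every step. Counter 2 is the *score*, and is never decremented. A run is *recurrent* if its score is unbounded. On the remaining counters, machines can execute arbitrary nondeterministic counter programs, and so can evaluate any computable function [17].

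**Lemma 4.1.** *From a primitive recursive tree $T$, one can compute a machine with the following properties. If $T$ has an infinite branch, then there is a recurrent run starting with all counters zero. Otherwise there is no recurrent run from any configuration.*

*Proof.* Code finite sequences bijectively by numbers, with $0$ coding the empty sequence. The machine keeps a code in a counter $x$ and repeats the following loop.

1. Increment the score and clear the work counters.
2. Guess a number $n$ by repeated increments.
3. Append $n$ to the sequence coded by $x$.
4. Block unless this sequence belongs to $T$.

An infinite branch yields a recurrent run from zero counters. Conversely, a recurrent run completes step 1 infinitely often. From the first completion on, it follows the program as intended, so it traces an infinite branch. ∎

**Windows.** Fix a machine, and put $\Sigma=\{\#\}\cup L\cup\{a_1,\dots,a_k\}$. A *block* is a letter $\ell\in L$ followed by a word over the $a_i$. It denotes the configuration $(\ell,c)$, where $c(i)$ counts the occurrences of $a_i$.

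A *window* $\omega$ is the letter $\#$ followed by blocks denoting $(\ell_0,c_0),\dots,(\ell_m,c_m)$, such that $c_0=0$ and (1) holds for all $j<m$. The windows form a regular language. Counter updates in a window may be wrong. We put
$$|\omega|=m+1,\qquad \mathrm{err}(\omega)=\sum_{j<m}\bigl\|c_{j+1}-c_j-\Delta(\ell_j)\bigr\|_1 .$$

For $j<m$ and $i\le k$, let
$$u_{j,i}=2^{-(c_j(i)+\Delta(\ell_j)(i)+1)},\qquad v_{j,i}=2^{-(c_{j+1}(i)+1)}.$$
A reader can generate an event of probability $u_{j,i}$ or $v_{j,i}$ on the relevant block. It tosses one coin per letter $a_i$ and at most two further coins, and checks that all show heads. It can therefore perform two experiments on a window, which succeed with probabilities
$$w(\omega)=\prod_{j,i}u_{j,i}v_{j,i},\qquad w'(\omega)=\prod_{j,i}\frac{u_{j,i}^2+v_{j,i}^2}{2}.$$
In the second experiment, a fair coin decides for each pair $(j,i)$ which square is tested. Finite memory suffices, because each factor concerns two consecutive blocks.

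**Trials.** A *trial* starts on $\#$ and reads successive windows. On each window, it performs one of the two experiments, chosen by a fair coin. It ends on the $\#$ that follows the first success. It *accepts* that window if the successful experiment was the first one, and *rejects* it otherwise. If it meets a segment between two letters $\#$ that is not a window, it stops without a result.

For a $\#$-state $s$ of a crisp model, let $\rho_s(\omega)$ be the probability that the trial from $s$ accepts the window $\omega$. Put
$$\mathrm{acc}(s)=\sum_\omega\rho_s(\omega),\qquad \mathrm{short}(s)=\sum_\omega 2^{-|\omega|}\rho_s(\omega).$$
However the model behaves, accepted windows contain few errors:

**Lemma 4.2.** *We have $\sum_\omega(5/4)^{\mathrm{err}(\omega)}\rho_s(\omega)\le1$.*

*Proof.* Let $R(\omega)$ be the expected number of times that the trial reads the window $\omega$. Then $\rho_s(\omega)=R(\omega)w(\omega)/2$. The probability of rejecting $\omega$ is
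$$R(\omega)w'(\omega)/2=\rho_s(\omega)\,w'(\omega)/w(\omega),$$
and these probabilities sum to at most $1$.

If counter $i$ is off by $e$ in step $j$, then the corresponding factor of $w'(\omega)/w(\omega)$ is $(2^e+2^{-e})/2$. By convexity of $x\mapsto x^{|e|}$ on the positive reals, this is at least $(5/4)^{|e|}$. ∎

**The formula.** We use four readers. Each exits with $0$ if it is started on a letter other than $\#$, or if it completes a segment that is not a window.

- $\mathsf N(X)$ reads one window and exits with $X$ on the following $\#$.
- $\mathsf A(X)$ performs a trial. It exits with $1$ on acceptance and with $X$ on rejection.
- $\mathsf B(Z)$ performs a trial, and tosses one extra coin per block. It exits with $0$ if a window is accepted and all extra coins of that window showed heads. On any other acceptance or rejection, it exits with $Z$. The first case has probability $\mathrm{short}(s)$.
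- $\mathsf C(X,Y,Z)$ performs a trial. In each window, Min may *mark* at most one block, deciding when he sees its location letter. Max then chooses either the clock or the score. The reader *probes* this counter by tossing one extra coin for each of its letters in the marked block. If the window's experiment fails, the mark is forgotten. If the trial rejects, or accepts an unmarked window, the reader exits with $Y$. If it accepts a marked window, the exit is given by the following table.

| Counter probed | All heads | Otherwise |
|---|---|---|
| clock | $1$ | $X$ |
| score | $0$ | $Z$ |

Define
$$\begin{aligned}
\phi_1&=\mu X.\,\nu Y.\,\bigl(\mathsf N(Y)\wedge\mathsf A(X)\bigr),\\
\phi_2&=\nu Z.\,\mu X.\,\bigl(\mathsf N(X)\vee\mathsf B(Z)\bigr),\\
\phi_3&=\nu Z.\,\mu X.\,\nu Y.\,\bigl(\mathsf N(Y)\wedge\mathsf C(X,Y,Z)\bigr),\\
\phi&=\nu W.\,\bigl(\mathsf N(W)\wedge\phi_1\wedge\phi_2\wedge\phi_3\bigr).
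\end{aligned}$$
Informally, $\phi_1$ requires acceptance probabilities to stay away from zero, and $\phi_2$ requires accepted windows to become long. The formula $\phi_3$ forbids the clock in accepted windows to grow while the score stays bounded.

All these formulas vanish outside the $\#$-states, and the readers evaluate their arguments only at $\#$-states. We therefore regard all functions as defined on $\#$-states.

**Lemma 4.3.** *If the machine has a recurrent run from zero counters, then $\phi$ takes the value $1$ in a crisp model.*

*Proof.* Let $(\ell_j,c_j)_{j\ge0}$ be the run, and let $\omega_m$ be a window denoting its first $m+1$ configurations. Form the infinite word that contains, for $m=1,2,\dots$ in turn, $\lceil1/w(\omega_m)\rceil$ copies of $\omega_m$. Regard this word as a deterministic Markov chain.

These windows have no errors, so $w=w'$ on them. The success probabilities have a divergent sum, so every trial ends almost surely. Hence $\mathrm{acc}=1/2$ everywhere. Moreover, $\mathrm{short}$ tends to $0$ along the word.

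For $\phi_1$, let $x=\inf\phi_1$. With $X=\phi_1$, the constant $(1+x)/2$ is a postfixed point for $Y$. So $x\ge(1+x)/2$, that is, $\phi_1=1$.

For $\phi_2$, take $Z=1$. Any fixpoint for $X$ satisfies $X(s)\ge1-\mathrm{short}(s')$ for all $s'$ after $s$, so it equals $1$. Thus $Z=1$ is a fixpoint, and $\phi_2=1$.

For $\phi_3$, take $Z=1$, let $X$ be the corresponding least fixpoint, and put $x=\inf X$. If Min marks the block of configuration $j$, then Max can choose a probe with expected payoff at least
$$y_j=\max\bigl(x+2^{-c_j(1)}(1-x),\;1-2^{-c_j(2)}\bigr),$$
conditionally on acceptance. Here we use that the probe is independent of the experiment. So the constant $y=\inf_j y_j$ is a postfixed point for $Y$, whence $x\ge y$.

Suppose that $x<1$. Then every $y_j$ exceeds $x$, and $y_j\to1$ because the run is recurrent. This gives $y>x$, a contradiction. Hence $X=1$, so $Z=1$ is a fixpoint and $\phi_3=1$.

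Finally, $W=1$ is a fixpoint, so $\phi=1$. ∎

## 5 The Zero-One Gap

We now fix an arbitrary machine and an arbitrary crisp model.

Given a path from a $\#$-state $s$, let $s_0=s,s_1,s_2,\dots$ be its successive $\#$-states, as long as the segments between them are windows. After a segment that is infinite or is not a window, put $s_t=\dagger$ for all remaining $t$. The path *survives* if this never happens.

The sequence $(s_t)$ is a Markov chain. We extend functions by the value $0$ at $\dagger$, so that $\mathsf N(f)(s)=\mathbb E_s f(s_1)$. Let $s_\tau$ be the state at which a trial ends, or $\dagger$ if the trial gives no result. By optional stopping,
$$\mathbb E_s\,g(s_\tau)\le g(s)\qquad\text{whenever } g\ge0\text{ and }\mathsf N(g)\le g.\tag{2}$$

Call a measurable set $\mathcal E$ of surviving paths *invariant* if deleting the first window of a surviving path does not affect membership. Let $h_{\mathcal E}(s)$ be the probability that the path from $s$ survives and lies outside $\mathcal E$. Then $\mathsf N(h_{\mathcal E})=h_{\mathcal E}$, and by Lévy's law
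$$h_{\mathcal E}(s_t)\to0\quad\text{almost surely on }\mathcal E.\tag{3}$$

The next lemma says that Min can exploit an opportunity fully if it keeps recurring.

**Lemma 5.1.** *Let $\mathcal E$ be invariant, and let $h=h_{\mathcal E}$, $c\ge0$ and $0<p\le1$. Let $Y$ be a $[0,1]$-valued function with $Y\le\mathsf N(Y)$. Suppose that for every $y\ge c$ with $Y\le h+y$, we have*
$$\liminf_t Y(s_t)\le(1-p)y+pc\quad\text{almost surely on }\mathcal E,$$
*from every starting state. Then $Y\le h+c$.*

*Proof.* Put $y=\max(c,\sup(Y-h))$ and $c'=(1-p)y+pc$. The bounded submartingale $Y(s_t)$ converges almost surely, and $Y(s)$ is at most the expectation of its limit. This limit is $0$ on paths that do not survive, at most $c'$ almost surely on $\mathcal E$, and at most $1$ otherwise. Hence $Y\le h+c'$. Since also $c\le c'$, we get $y\le c'$, and therefore $y\le c$. ∎

**Lemma 5.2.** *On almost every surviving path with $\liminf_t\mathrm{acc}(s_t)=0$, we have $\phi_1(s_t)\to0$.*

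*Proof.* Let $\mathcal E$ be this invariant event, let $h=h_{\mathcal E}$, and let $Y$ be the inner greatest fixpoint for $X=h$. By (2), $Y\le\mathsf A(h)\le\mathrm{acc}+h$. By (3), Lemma 5.1 applies with $p=1$ and $c=0$, and gives $Y\le h$. So $h$ is a prefixed point for $X$, and $\phi_1\le h$. Now use (3) again. ∎

**Lemma 5.3.** *On almost every surviving path with $\liminf_t\mathrm{short}(s_t)>0$, we have $\phi_2(s_t)\to0$.*

*Proof.* Fix a rational $\delta\in(0,1)$. Let $g(s)$ be the probability that some $s_t\ne\dagger$, $t\ge0$, has $\mathrm{short}(s_t)<\delta$. Then $\mathsf N(g)\le g$. Put
$$z=\max(0,\sup(\phi_2-g)),\qquad X=\min(1,\,g+(1-\delta)z).$$
Clearly $\mathsf N(X)\le X$. If $\mathrm{short}(s)<\delta$, then $X(s)=1$. Otherwise, (2) gives $\mathsf B(\phi_2)(s)\le g(s)+(1-\delta)z$.

So $X$ is a prefixed point for $Z=\phi_2$, which yields $\phi_2\le X$. It follows that $z\le(1-\delta)z$, and hence $\phi_2\le g$.

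For $t\ge m$, the number $g(s_t)$ is at most the conditional probability, given $s_0,\dots,s_t$, of seeing $\mathrm{short}<\delta$ at time $m$ or later. By Lévy's law, $g(s_t)\to0$ almost surely on the paths where this does not happen. Take the union over $m$ and $\delta$. ∎

On the remaining paths, accepted windows converge to infinite computations. To state this, identify a window with its sequence of configurations, padded with a symbol $\bot$. Then $\rho_s$ becomes a subprobability measure on the Polish space
$$\Omega=\bigl((L\times\mathbb N^k)\cup\{\bot\}\bigr)^{\mathbb N}.$$
Sets that depend on finitely many coordinates are clopen in $\Omega$.

**Lemma 5.4.** *Consider a surviving path with $\liminf_t\mathrm{acc}(s_t)>0$ and $\liminf_t\mathrm{short}(s_t)=0$. A subsequence of $(\rho_{s_t})$ converges weakly to a nonzero measure $\rho$ such that $\rho$-almost every sequence has a suffix that is a run.*

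*Proof.* Let $K_e\subseteq\Omega$ consist of the padded or infinite configuration sequences that start with zero counters, obey (1), and have total error at most $e$. This set is closed. Its members have counters at most $j+e$ in position $j$, so it is compact. By Lemma 4.2,
$$\rho_s(\Omega\setminus K_e)\le(4/5)^e\quad\text{for all }s.$$
By Prokhorov's theorem, we can choose a subsequence along which $\mathrm{short}(s_t)\to0$ and $\rho_{s_t}$ converges weakly. Its limit $\rho$ has mass at least $\liminf_t\mathrm{acc}(s_t)>0$.

Since $\Omega\setminus K_e$ is open, its $\rho$-measure is at most $(4/5)^e$. Thus almost every sequence lies in some $K_e$.

The clopen set of sequences with $\bot$ in position $j$ has $\rho_s$-measure at most $2^j\,\mathrm{short}(s)$, so it is $\rho$-null. Thus almost every sequence is infinite. After its last error, such a sequence is a run. ∎

Call a surviving path *stagnant* if it has a limit measure $\rho$ as in Lemma 5.4 that gives positive mass to the sequences with bounded score.

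**Lemma 5.5.** *On almost every stagnant path, we have $\phi_3(s_t)\to0$.*

*Proof.* Given $n,d\in\mathbb N$ and $m\ge1$, call a sequence *selected* if it has configurations in positions $d$ and $d+1$, and $c_d(2)\le n$. Call it *bad* if, in addition, $c_{d+1}(2)>n$ or $c_{d+1}(1)<m$. Both conditions are clopen.

For rational $p\in(0,1]$, call a state $s$ *$(n,p,m)$-exposed* if for some $d$,
$$\rho_s(\text{selected})\ge p\quad\text{and}\quad\rho_s(\text{bad})\le1/m.$$
Let $\mathcal E_{n,p}$ be the invariant set of surviving paths that, for every $m$, visit $(n,p,m)$-exposed states infinitely often.

*Every stagnant path lies in some $\mathcal E_{n,p}$.* Let $\rho$ witness stagnation. On $\rho$-almost every sequence, the clock tends to infinity and the score is eventually nondecreasing. Choose $n$ and $p$ such that the score is eventually at most $n$ on a set of measure greater than $p$.

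For fixed $m$ and $d\to\infty$, dominated convergence shows that $\rho(\text{selected})$ tends to the measure of this set and that $\rho(\text{bad})$ tends to $0$. Fix $d$ with $\rho(\text{selected})>p$ and $\rho(\text{bad})<1/m$. By weak convergence, all sufficiently late states of the subsequence are $(n,p,m)$-exposed.

*We have $\phi_3\le h$ for $h=h_{\mathcal E_{n,p}}$.* Put
$$z=\max(0,\sup(\phi_3-h)),\qquad c=(1-2^{-n})z,\qquad X=\min(1,h+c).$$
Let $Y$ be the inner greatest fixpoint for this $X$ and for $Z=\phi_3$. To apply Lemma 5.1, let $y\ge c$ satisfy $Y\le h+y$.

Consider $\mathsf C(X,Y,Z)$ at an $(n,p,m)$-exposed state $s$ with witness $d$. Min marks block $d+1$ of a window exactly when $c_d(2)\le n$, which he knows at that point. Fix any strategy of Max, and condition on everything except the probe in the final window. The expected payoff is then bounded as follows.

- If no selected window is accepted, it is at most $h(s_\tau)+y$.
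- If a bad window is accepted, it is at most $1$.
- If a selected window that is not bad is accepted, then a clock probe yields at most $2^{-m}+h(s_\tau)+c$. A score probe yields at most $(1-2^{-n})(h(s_\tau)+z)\le h(s_\tau)+c$.

Using (2) and $y\ge c$, we obtain
$$Y(s)\le\mathsf C(X,Y,Z)(s)\le h(s)+(1-p)y+pc+2^{-m}+1/m.$$
Together with (3), this verifies the hypothesis of Lemma 5.1. Hence $Y\le X$, so $X$ is a prefixed point and $\phi_3\le h+c$. Therefore $z\le(1-2^{-n})z$, which forces $z=0$.

There are countably many pairs $(n,p)$, so the lemma follows from (3). ∎

**Theorem 5.6.** *From a primitive recursive tree $T$, one can compute a closed plain formula $\phi_T$ with the following properties.*

1. *If $T$ has an infinite branch, then $\phi_T$ takes the value $1$ in a crisp model.*
2. *Otherwise, $\phi_T$ is $0$ at every state of every crisp model, and at most $1/2$ at every state of every model.*

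*Proof.* Build $\phi$ for the machine of Lemma 4.1, and put $\phi_T=\phi^*$. Part (1) follows from Lemmas 4.3 and 3.1.

Suppose that $T$ has no infinite branch, and fix a crisp model. Every run has bounded score. By Lemma 5.4, every surviving path is therefore covered by one of Lemmas 5.2, 5.3 and 5.5. Since $\phi\le\phi_i$ for each $i$, we get $\phi(s_t)\to0$ almost surely.

As $\phi\le\mathsf N(\phi)$, the sequence $\phi(s_t)$ is a bounded submartingale. Hence $\phi=0$. Lemmas 3.1 and 2.1 now give (2). ∎

## 6 The Upper Bound

To place satisfiability in $\Sigma^1_1$, we need to certify the values of alternating fixpoints in an infinite model. Ordinary iteration is not obviously sufficient, since a formula such as $\nu Y.(X\wedge\mathbf EY)$ does not preserve suprema of increasing sequences in $X$. We accelerate the iteration so that non-expansiveness makes up for this.

**Lemma 6.1.** *Let $g\colon S\to[0,\infty)$ be bounded, with $\mathbf Eg\le g$. If $\sigma'(X)\le\sigma(X)+g$ for all variables $X$, then $[\![\psi]\!]_{\sigma'}\le[\![\psi]\!]_\sigma+g$ for every formula $\psi$.*

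*Proof.* We use induction on $\psi$. The propositional operators are monotone and non-expansive, and the case of $\mathbf E$ uses $\mathbf Eg\le g$. If $f$ is the least fixpoint under $\sigma$, then $\min(1,f+g)$ is a prefixed point under $\sigma'$. If $f'$ is the greatest fixpoint under $\sigma'$, then $\max(0,f'-g)$ is a postfixed point under $\sigma$. ∎

Fix a model, a formula $\mu X.\psi$, and a valuation of its free variables. Write $\psi(f)$ for the value of $\psi$ when $X$ denotes $f$. Let $Q$ be the set of subformula occurrences of $\mu X.\psi$, with root $q_0$. A *table* is a family $V=(V^q)_{q\in Q}$ of functions $S\to[0,1]$. We use two monotone operations.

- The table $\Phi(V)$ evaluates the top operator of each occurrence on the entries of $V$ for its immediate subformulas. A binder copies the entry of its body, and a bound variable copies the entry of its binder. Constants, literals and free variables receive their given values.
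- For $f\colon S\to[0,1]$, the table $\Theta(f)$ has $\psi(f)$ at $q_0$. Every other occurrence receives its true value when $X$ denotes $f$ and each inner bound variable denotes the value of its binder.

The operation $\Phi$ commutes with pointwise limits. The table $\Theta(f)$ agrees with $\Phi(\Theta(f))$, except possibly at occurrences of $X$, where its entry is $f$. Define
$$V_0=\sup_j\Phi^j(0),\qquad f_n=V_n^{q_0},\qquad V_{n+1}=\sup_j\Phi^j\bigl(\max(V_n,\Theta(f_n))\bigr).\tag{4}$$

**Lemma 6.2.** *We have $[\![\mu X.\psi]\!]=\sup_n f_n$.*

*Proof.* The table $V_0$ is the least fixpoint of $\Phi$. Suppose that $V_n$ is a fixpoint, and let $U=\max(V_n,\Theta(f_n))$. Then $U\le\Phi(U)$, because $\Theta(f_n)$ agrees with $V_n$ at occurrences of $X$. Hence the $V_n$ form an increasing sequence of fixpoints of $\Phi$.

Let $f^*=[\![\mu X.\psi]\!]$. The table $\Theta(f^*)$ is a fixpoint of $\Phi$, and by induction it bounds every $V_n$. So $f=\sup_nf_n$ satisfies $f\le f^*$. It remains to prove $\psi(f)\le f$.

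Put $d_n=\max_{q\in Q}(V_{n+1}^q-V_n^q)$, pointwise on $S$. The difference $V_{n+1}^q-V_n^q$ is zero at constants, literals and free variables. It is at most $\mathbf Ed_n$ at modalities. At any other occurrence, it is at most the largest difference among the entries from which $\Phi$ computes that occurrence. By guardedness, every cycle of such dependencies passes through a modality. Therefore
$$d_n\le\mathbf Ed_n .$$

It follows that the increasing limit $g_n=\lim_j\mathbf E^jd_n$ exists, and satisfies $d_n\le g_n=\mathbf Eg_n$. Telescoping gives $\sum_nd_n\le|Q|$, and hence $\sum_ng_n\le|Q|$. The tails $G_n=\sum_{i\ge n}g_i$ thus tend to $0$ pointwise, and satisfy $\mathbf EG_n=G_n$ and $f\le f_n+G_n$. By Lemma 6.1,
$$\psi(f)\le\psi(f_n)+G_n\le f_{n+1}+G_n .$$
Letting $n\to\infty$ gives $\psi(f)\le f$. ∎

**Theorem 6.3.** *For guarded formulas, possibly with shifts, and models with state set $\mathbb N$, the relation "$f=[\![\psi]\!]^M_\sigma$" is $\Sigma^1_1$, uniformly in $\psi$. Consequently, satisfiability is in $\Sigma^1_1$, and validity and equivalence are in $\Pi^1_1$. This holds both over all models and over crisp models.*

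*Proof.* We construct the definition by recursion on $\psi$. Operators other than fixpoints contribute arithmetical conditions.

For a least fixpoint, quantify existentially over the sequences $(V_n)$ and $(\Theta(f_n))$. Correctness of each table $\Theta(f_n)$ concerns only proper subformulas, so it is $\Sigma^1_1$ by induction. The equations (4) and $f=\sup_nf_n$ are arithmetical. By Lemma 6.2, this defines the fixpoint. Greatest fixpoints are dual.

Finite models can be padded to have state set $\mathbb N$. Satisfiability then says that some model has correct denotations that meet the given bounds at some state. Non-validity and non-equivalence have the same form, and crispness is arithmetical. ∎

## 7 Consequences

**Complexity.** Theorems 5.6 and 6.3 together determine the complexity of the standard reasoning problems.

**Corollary 7.1.** *The following hold for guarded formulas over countable Markov chains.*

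1. *Satisfiability is $\Sigma^1_1$-complete, both over all models and over crisp models. Hardness holds for a single plain formula with the value $1$.*
2. *Over crisp models, validity and equivalence of plain formulas are $\Pi^1_1$-complete. Over all models, the same holds for formulas with shifts.*
3. *No hyperarithmetical function approximates the degrees of plain formulas by rationals with error below $1/2$ over crisp models, or with error below $1/4$ over all models.*
4. *Some plain formula takes the value $1$ in a crisp model but is $0$ throughout every computable crisp model.*

*Proof.* Part (1) is immediate. For (2), use $\neg\phi_T$ over crisp models, and $(\neg\phi_T)\oplus\frac12$ over all models.

If (3) failed, then comparing the approximation with $1/2$ or $3/4$ would give a $\Delta^1_1$ definition of the trees with an infinite branch.

If (4) failed, then $T$ would have an infinite branch iff $\phi_T$ is positive somewhere in a computable crisp model. This condition is $\Delta^1_1$: it quantifies only over indices and states, and a function with a $\Sigma^1_1$ graph is $\Delta^1_1$. ∎

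**Nondeterminism.** The probabilistic μ-calculus is also interpreted over systems in which each state has a set of discrete successor distributions [18]. The modalities $\Diamond$ and $\Box$ then take the supremum and the infimum of the corresponding expectations, with values $0$ and $1$ if the set is empty.

**Corollary 7.2.** *Theorem 5.6 holds over these systems, after replacing each $\mathbf E\psi$ by $\Box\psi\wedge\Diamond1$.*

*Proof.* The replacement changes nothing on Markov chains. Given a general system, keep one distribution at each state, and add a self-loop where there is none. By monotonicity, the new formula is bounded by the value of $\phi_T$ in the resulting chain. ∎

**Degrees.** The limit measure of Lemma 5.4 also lets us read exact numerical output from a machine.

**Theorem 7.3.** *For $r\in[0,1]$, the following are equivalent.*

1. *The set of rationals below $r$ is $\Sigma^1_1$.*
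2. *The number $r$ is the degree over crisp models of a closed plain formula.*
3. *The number $r$ is the degree over crisp models of a closed formula, possibly with shifts.*

*Proof.* Clearly (2) implies (3), and (3) implies (1) by Theorem 6.3. Assume (1). There is a primitive recursive family of trees $T_q$, indexed by the dyadic rationals $q\in[0,1)$, such that $T_q$ has an infinite branch iff $q<r$.

Modify the machine of Lemma 4.1 so that it first guesses $q$ and then runs the loop for $T_q$. In each iteration, it *announces* $q$: it passes through a location *begin*, then through locations that signal the binary digits of $q$, and then through a location *end*. Every recurrent run, from any configuration, eventually announces one fixed $q<r$ over and over. Conversely, for each $q<r$, some recurrent run from zero counters announces only $q$.

Let $\mathsf D(Y)$ be the reader that performs a trial in which Min may mark at most one *begin* block per window. After a mark, it tosses an extra coin at each digit until *end*. It records the digit at the first head, or $0$ if there is no head. So it records $1$ with probability equal to the announced number. If the trial accepts a window with a completed marked announcement, the reader exits with the recorded constant. On any other acceptance or rejection, it exits with $Y$. Put
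$$\phi_4=\nu Y.\bigl(\mathsf N(Y)\wedge\mathsf D(Y)\bigr),\qquad
\chi=\nu W.\bigl(\mathsf N(W)\wedge\phi_1\wedge\phi_2\wedge\phi_3\wedge\phi_4\bigr).$$

*Lower bound.* For $q<r$, take the model of Lemma 4.3 for a run that announces only $q$. The constant $q$ is a postfixed point for $\phi_4$, and hence for $\chi$. So $\chi$ has degree at least $r$.

*Upper bound.* Fix a crisp model. Let $U_d\subseteq\Omega$ be the open set of sequences whose first announcement beginning after position $d$ is completed and has value below $r$. Let $\mathcal E_p$ be the invariant set of surviving paths that, for every $m$, infinitely often visit a state $s$ such that for some $d$,
$$\rho_s(U_d)\ge p\quad\text{and}\quad\rho_s(\Omega\setminus U_d)\le1/m.\tag{5}$$

Consider a surviving path that is not covered by Lemmas 5.2, 5.3 and 5.5. It has a limit measure $\rho$ under which almost every sequence ends in a recurrent run. Hence $\rho(\Omega\setminus U_d)\to0$ as $d\to\infty$. By weak convergence, the path lies in $\mathcal E_p$ for every positive rational $p<\rho(\Omega)$.

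Let $h=h_{\mathcal E_p}$, and let $y\ge r$ satisfy $\phi_4\le h+y$. At a state satisfying (5), Min marks the first *begin* after position $d$ in each window. By (2),
$$\phi_4(s)\le h(s)+(1-p)y+pr+1/m.$$
Lemma 5.1 now gives $\phi_4\le h+r$. So $\limsup_t\phi_4(s_t)\le r$ almost surely on $\mathcal E_p$.

Altogether, $\limsup_t\chi(s_t)\le r$ almost surely. Since $\chi(s_t)$ is a bounded submartingale, $\chi\le r$. By Lemma 3.1, the plain formula $\chi^*$ has degree $r$ over crisp models. ∎

**The modality 'generally'.** Recall from [13, 21] that
$$(\mathbf Gf)(s)=\sup_{\alpha\in[0,1]}\min\bigl(\alpha,\;\xi(s)(\{f\ge\alpha\})\bigr).$$
This modality was proposed as a possibly more tractable alternative to *probably*. Combined with Corollary 7.1, the following easy observation confirms this in the presence of fixpoints.

**Remark 7.4.** Let $c\in(0,1)$ be rational. Call $B\subseteq S$ a *cut* of $f$ if $\{f>c\}\subseteq B\subseteq\{f\ge c\}$. Unions and intersections of cuts are cuts of the corresponding suprema and infima. If $B$ is a cut of $f$, then $\{s\mid\xi(s)(B)\ge c\}$ is a cut of $\mathbf Gf$.

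**Remark 7.5.** Let $\psi$ be a closed plain formula with $\mathbf G$ in place of $\mathbf E$. Let $\psi_c$ be the two-valued formula obtained by reading $\mathbf G$ as "with probability at least $c$". By Remark 7.4 and induction on approximants, $\psi_c$ defines a cut of $\psi$ in every crisp model. Hence the degree of $\psi$ over crisp models is at least $c$ if $\psi_c$ is satisfiable, and at most $c$ otherwise. Satisfiability of $\psi_c$ is decidable in exponential time [10, 15], so bisection computes this degree to any precision.

## 8 Conclusions and Future Work

For guarded formulas over countable Markov chains, satisfiability in the probabilistic μ-calculus is $\Sigma^1_1$-complete. With two-valued atoms, even separating the degrees $0$ and $1$ is that hard, and the possible degrees are exactly the reals in $[0,1]$ with a $\Sigma^1_1$ left cut. Non-expansiveness bounds the complexity of fixpoints in this logic, but does not allow even approximate automated reasoning.

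Our construction uses four alternating blocks of fixpoints, counting the least fixpoints inside readers. It also relies on infinite models. On a finite crisp model, the two hypotheses of Lemma 5.4 are incompatible, so every $\phi_T$ vanishes there. We have not classified the lower levels of the alternation hierarchy or reasoning over finite chains, and our results do not address the complexity of the fixpoint-free logic. A natural next question is whether degrees can be approximated for plain formulas that use only greatest fixpoints. Another is whether the $\Sigma^1_1$ upper bound survives the addition of nondeterminism, since the proof of Lemma 6.2 uses the linearity of $\mathbf E$.
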